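# Post-selection distributions for Akaike's information criterion are dense in the symmetric distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An estimator computed in a model chosen by Akaike's information criterion need not be asymptotically normal. This paper asks which distributions it can have instead. We consider selection among all subsets, a fixed true parameter in the smallest model, and the studentized estimator of the parameters common to all models. Its limiting density given the selected model is even. We show that, when the number of covariates and the information matrix are free, every even density can be approximated in $L^1$. The approximation holds unconditionally and, with probability close to one, conditionally on the selected model. The designs used are large and nearly singular. For a scalar parameter and a single, possibly rarely selected model, two superfluous covariates in that model suffice for such approximation, and one does not. Confidence intervals that use the selection region of an orthogonal design can have coverage arbitrarily close to zero.

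Key words: Akaike information criterion; all subsets selection; conditional coverage; information matrix; post-selection inference.

## 1 Introduction

Selection changes the distribution of an estimator, in a way that depends on the models that were rejected as well as on the one that was kept.

Charkhi & Claeskens (2018) obtained the limiting conditional distribution after selection by the criterion of Akaike (1973). It comes from a normal vector restricted to a selection region, which is determined by the candidate models and the information matrix. Their examples show symmetric densities of several shapes, some bimodal. The region is simple under an orthogonality assumption, and in their simulations they use this simple region for correlated covariates too.

We ask the inverse question: which densities can such selection regions produce? One might expect some structure. The criterion rewards large estimates, and the region is cut out by quadratic inequalities of a special kind. This suggests that the distribution should at least be more spread out than the normal. We show that for all subsets selection, with the number of covariates and the information matrix unrestricted, symmetry is the only restriction up to approximation. A post-selection $t$-statistic can be almost always near zero, or almost always near $\pm 10$, or approximately Cauchy.

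For nested models, post-selection distributions were derived by Pötscher (1991) and Leeb & Pötscher (2003). Leeb & Pötscher (2006) showed that they cannot be estimated uniformly well. Rügamer & Greven (2018) and Claeskens et al. (2021) developed conditional inference after likelihood-based selection in linear and mixed models. These papers start from a given design. To our knowledge, the range of the resulting distributions has not been determined.

The closest results concern worst cases. Kabaila & Leeb (2006) and Kabaila & Giri (2009) bounded the coverage of naive intervals minimized over the true parameter, so that omitted variables may cause bias. Hong et al. (2018) traced undercoverage to underestimation of the error variance. Berk et al. (2013) used extreme designs to show what an arbitrary selection rule can do. For the model-dependent target of that paper, Leeb et al. (2015) found only moderate undercoverage of naive intervals in the settings they examined. In our setting the variance may be known, the rule is Akaike's, and every candidate model is correct, so the true parameter and the model-dependent target coincide.

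Section 2 describes the limit experiment. Section 3 gives the main result, which concerns the models that are typically selected. Section 4 treats a single small model. All proofs are in the Appendix.

## 2 Post-AIC-selection distributions

### 2.1 The limit experiment

Let $\theta=(\theta_0^\top,\theta_1,\ldots,\theta_K)^\top$, where $\theta_0\in\mathbb R^a$ is common to all models. A model is a subset $M$ of $\{1,\ldots,K\}$, and $\mathcal M_{\rm all}$ is the set of all subsets. The true value has $\vartheta_1=\cdots=\vartheta_K=0$, and we call the corresponding covariates superfluous. The selected model minimizes $-2\ell_n\{\hat\theta(M)\}+\lambda|M|$ over $\mathcal M_{\rm all}$, where $\ell_n$ is the log-likelihood. Akaike's criterion has $\lambda=2$.

Let $J$ be the positive definite information matrix, and parametrize $\theta_0$ so that the leading $a\times a$ block of $J$ is the identity. Under the usual regularity conditions, as in Charkhi & Claeskens (2018), the selected model and the studentized estimator of $\theta_0$ converge jointly in distribution to their counterparts in a normal linear model with unit variance and $X^\top X=J$. Our results are stated for this limit. They are exact in finite samples for normal linear regression with known variance.

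We may write
$$
X=\begin{pmatrix}I_a&-C\\0&R\end{pmatrix},
$$
where $R$ has $K$ linearly independent columns and $C$ is an $a\times K$ matrix. Conversely, every such pair defines a positive definite $J$. Let $(Z_0,Z)$ be the standard normal error vector, partitioned in the same way. Let $R_M$ and $C_M$ consist of the columns in $M$, and let $P_M$ project on the range of $R_M$. The selected model is
$$
\hat M=\arg\max_{M\in\mathcal M_{\rm all}}\big(\|P_MZ\|^2-\lambda|M|\big). \tag{1}
$$
It is almost surely unique, since the difference of the quadratic forms of two distinct projections has a continuous distribution.

Put $\hat\beta_M=(R_M^\top R_M)^{-1}R_M^\top Z$. In model $M$ the estimation error for $\theta_0$ is $Z_0+C_M\hat\beta_M$. Its nominal covariance matrix and the studentized post-selection estimator are
$$
\Omega_M=I_a+C_M(R_M^\top R_M)^{-1}C_M^\top,\qquad T=\Omega_{\hat M}^{-1/2}(Z_0+C_{\hat M}\hat\beta_{\hat M}). \tag{2}
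$$
When $P(\hat M=M)>0$, let $f_M$ be the density of $T$ given $\hat M=M$. Then $f_{\hat M}$ is a random density, and its expectation is the unconditional density of $T$.

### 2.2 A necessary condition

A distribution on $\mathbb R^a$ is called symmetric if it is invariant under $t\mapsto-t$. We write $\phi_s$ for the $N_a(0,s^2I_a)$ density and $*$ for convolution.

**Lemma 1.** *If $P(\hat M=M)>0$, then $f_M$ is the density of $\nu_M*N_a(0,\Omega_M^{-1})$ for some symmetric distribution $\nu_M$. In particular, $f_M$ is even.*

## 3 Selection among all subsets

### 3.1 Distributional results

The main result is an approximate converse of Lemma 1. It also allows different distributions to be prescribed for different selected models.

**Proposition 1.** *Let $\lambda>1$, $a\ge1$, $0<s\le1$ and $\eta>0$. Let $\nu_1,\ldots,\nu_L$ be symmetric distributions on $\mathbb R^a$, and let $\omega_1,\ldots,\omega_L\ge0$ sum to one. There exist $K$, a positive definite $J$ and a labelling $c:\mathcal M_{\rm all}\to\{1,\ldots,L\}$ such that*

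*(i) $|P\{c(\hat M)=l\}-\omega_l|<\eta$ for every $l$;*

*(ii) $P(\|\Omega_{\hat M}-s^{-2}I_a\|>\eta)<\eta$;*

*(iii) $E\|f_{\hat M}-\nu_{c(\hat M)}*\phi_s\|_1<\eta$.*

The expectation in (iii) is over the selected model, so the conclusion does not rest on an atypical selection. The value $s=1$ is allowed. In that case the selected covariates hardly increase the nominal variance over that of the true model, and yet they add an arbitrary symmetric error to the estimator.

Let $\mathcal F$ be the set of even probability densities on $\mathbb R^a$, with the $L^1$ distance.

**Corollary 1.** *Let $\lambda>1$. As $K$ and $J$ vary, the distributions of $f_{\hat M}$ are weakly dense in the set of all Borel probability distributions on $\mathcal F$. In particular, for every $f\in\mathcal F$ and $\eta>0$ there are $K$ and $J$ with $E\|f_{\hat M}-f\|_1<\eta$. The unconditional density of $T$ is then also within $\eta$ of $f$.*

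By Lemma 1, this identifies the closure exactly.

### 3.2 Confidence intervals

Take $a=1$ and $\lambda=2$. The naive interval covers when $|T|\le z$, where $z$ is the $1-\alpha/2$ normal quantile.

Equation (3) of Charkhi & Claeskens (2018), derived under orthogonality, takes quantiles from $J_M^{-1/2}\tilde Z$, where $J_M$ is the information matrix of the selected model. The components of $\tilde Z$ are independent standard normal variables, with those of the selected superfluous covariates conditioned on $\tilde Z_i^2>2$. We call the resulting interval the orthogonal approximation.

**Corollary 2.** *Let $a=1$, $\lambda=2$, $0<\alpha<1$ and $\eta>0$.*

*(i) For some $K$ and $J$, the orthogonal approximation with nominal level $1-\alpha$ has unconditional coverage below $\eta$, although $P(\Omega_{\hat M}\le1+\eta)>1-\eta$.*

*(ii) For some $K$ and $J$, the unconditional density of $T$ is within $\eta$ of the standard normal density in $L^1$, while with probability above $1-\eta$ the conditional coverage of the naive interval is below $\eta$ or above $1-\eta$.*

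Part (i) concerns only the approximation, not intervals computed from the correct selection region. Part (ii) shows that correct unconditional calibration is compatible with conditional coverage that is almost always near zero or one.

### 3.3 Construction of the design

Among models of equal dimension, the criterion selects the subspace nearest to the noise. We first give two families of subspaces for which the nearest one has useful properties.

The first family suppresses noise. The selected subspace contains $a$ directions along which the data almost vanish. Let $\mathcal U$ be a finite set of unit vectors in $\mathbb R^{a+1}$ such that every unit vector is within $1/d$ of $\mathcal U$. For $u\in\mathcal U$, let $V_u\subset\mathbb R^{a+2}$ be the hyperplane orthogonal to $(u/d,1)$. Let $W_u$ be an $(a+1)\times a$ matrix with orthonormal columns orthogonal to $u$. These columns, with a zero appended, lie in $V_u$.

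**Lemma 2.** *Let $(Y_2,Y_3)\in\mathbb R^{a+1}\times\mathbb R$ be standard normal, and let $V_{\hat u}$ be the hyperplane nearest to it. Then $W_{\hat u}^\top Y_2\to0$ in probability as $d\to\infty$.*

The second family produces a large fitted vector that points nearly along one of $2p$ directions. Fix $p\ge3$, let $d$ be a multiple of $2^p$, and let $b_1,\ldots,b_d$ list every vector of $\{-1,1\}^p$ equally often. For $\sigma\in\{-1,1\}^d$ with $\sigma_1=1$, let $A_\sigma$ be the $d\times p$ matrix with rows $d^{-1/2}\sigma_ib_i^\top$. Its columns are orthonormal. Write $e_k$ for the $k$th coordinate vector.

**Lemma 3.** *The ranges of the matrices $A_\sigma$ are distinct. Let $Y_1\sim N_d(0,I_d)$, and let $\hat\sigma$ maximize $\|A_\sigma^\top Y_1\|$. Then $\hat\sigma$ is uniformly distributed. There is a function $\hat e$ of $Y_1$, uniform on $\{\pm e_1,\ldots,\pm e_p\}$ and independent of $\hat\sigma$, such that*
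$$
(2d/\pi)^{-1/2}A_{\hat\sigma}^\top Y_1-\hat e\to0
$$
*in probability as $d\to\infty$.*

The matrix $C$ does not appear in (1). We can therefore use it to give the estimator a fixed loading on the directions of Lemma 2 and a loading of order $d^{-1/2}$ on those of Lemma 3. The first loading adds nominal variance but almost no error. The second adds a prescribed error but almost no nominal variance.

It remains to make selection among *all* subsets imitate selection from this restricted list. Each subspace receives its own group of covariates, and none of its directions is available until more than $g$ members of the group are included. The first $g$ members behave like the next $g$ terms of a nested sequence. They gain about $g$ in fit and cost $\lambda g$. We choose $g$ so that one group is worth this loss but two are not.

The negative drift used here underlies the order selection results of Shibata (1976) and Woodroofe (1982). Encoding a combinatorial choice in a design matrix is familiar from hardness proofs for subset selection (Natarajan, 1995).

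## 4 Small selected models

### 4.1 Two superfluous covariates

The models selected in Section 3 are large. This is unnecessary if we condition on a single model and allow its selection probability to be small.

**Proposition 2.** *Let $a=1$ and $\lambda>0$, with selection from $\mathcal M_{\rm all}$.*

*(i) For every even density $f$ and $\eta>0$ there are $K$, $J$ and a model $M$ with $|M|=2$ and $P(\hat M=M)>0$ such that $\|f_M-f\|_1<\eta$.*

*(ii) For every $K$ and $J$, if $|M|\le1$ and $P(\hat M=M)>0$, then*
$$
P(|T|>x\mid\hat M=M)\ge\tfrac12P(|Z_0|>x),\qquad 0\le x\le\lambda^{1/2}.
$$

Part (ii) excludes densities concentrated near zero. Hence two is the smallest model size for which (i) holds.

### 4.2 An example with three covariates

Conditional critical values are already unbounded when $K=3$. Let $R$ have columns $(1,\delta,0)$, $(1,-\delta,0)$ and $(1,0,\epsilon)$, let $C$ be the first row of $R$, and write $Z=(t,v,z)$. In model $\{1,2\}$ the residual sum of squares is $z^2$ and $T=(Z_0+t)/2^{1/2}$.

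The other two models of size two have residual sums of squares $z^2-2\epsilon z(t\pm v/\delta)+O(\epsilon^2)$. As $\epsilon\downarrow0$, beating both requires $z(t\pm v/\delta)<0$, and hence $|t|>|v|/\delta$. Beating model $\{3\}$ requires $v^2>\lambda$. The limiting selection event has positive probability, since all its inequalities hold strictly when $z=-\lambda^{1/2}/2$, $t=2v/\delta$ and $v$ is large. Therefore
$$
P\big(|t|>\lambda^{1/2}/\delta\ \big|\ \hat M=\{1,2\}\big)\to1\qquad(\epsilon\downarrow0),
$$
and $\delta>0$ is arbitrary. For small $\delta$ this model is very rarely selected.

## 5 Discussion and extensions

After all subsets selection by Akaike's criterion, no bound on the critical value holds for all designs, and the studentized estimator need not be more dispersed than a normal variable. This remains true at a fixed parameter value with every candidate model correct. Inference must therefore use the actual selection region, or restrictions on the design, or bounds that grow with the number of covariates.

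Our results are existence statements. In Proposition 1 the number of covariates is exponential in $d$ and the information matrix is nearly singular. We do not claim that such behaviour is common in practice, and it does not conflict with the good performance of the orthogonal approximation in the simulations of Charkhi & Claeskens (2018). We have not determined the smallest $K$ needed for a given accuracy, or which distributions remain possible when the condition number of $J$ is bounded. The proof of Proposition 1 needs $\lambda>1$, and we do not know whether the result holds for smaller penalties.

## Appendix

Let $\mathbb R^M$ denote the vectors in $\mathbb R^K$ supported on $M$, and let $P[V]$ be the projection on a subspace $V$. Subspaces converge when their projections do. We need two facts from linear algebra.

**Lemma 4.** *Given finitely many subspaces of $\mathbb R^k$, there are invertible matrices $D_\delta$ such that, for each of these subspaces $V$, $D_\delta V\to{\rm span}(e_1,\ldots,e_{\dim V})$ as $\delta\downarrow0$.*

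*Proof.* A generic invertible matrix $O$ has its first $\dim V$ rows linearly independent on $V$, for each $V$. Then $OV$ has a basis matrix whose top block is the identity. Put $D_\delta={\rm diag}(\delta,\ldots,\delta^k)O$. After its columns are rescaled, the basis matrix of $D_\delta V$ has the same top block. Each entry $(i,h)$ below that block has been multiplied by $\delta^{i-h}$, with $i>h$. □

**Lemma 5.** *Let $G,F,H$ have $K$ columns and no common nonzero null vector. Let $R$ consist of the row blocks $G$, $\epsilon F$ and $\epsilon^3H$, and partition $Z=(\xi,Y,\zeta)$ accordingly. Put $\mathcal K_M=\mathbb R^M\cap\ker G$ and $\mathcal K'_M=\mathcal K_M\cap\ker F$. As $\epsilon\downarrow0$,*
$$
R\,\mathbb R^M\to G\mathbb R^M\times F\mathcal K_M\times H\mathcal K'_M .
$$
*Suppose also that $C=\epsilon\Lambda$ and that $\mathcal K_M$ is the range of a matrix $Q$ for which $U=FQ$ has orthonormal columns. Then the linear map $Z\mapsto C_M\hat\beta_M$ converges to $Z\mapsto\Lambda QU^\top Y$.*

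*Proof.* Let the columns of $N_3$ be a basis of $\mathcal K'_M$. Extend it by $N_2$ to a basis of $\mathcal K_M$, and then by $N_1$ to a basis of $\mathbb R^M$. Write $\beta=N_1\gamma_1+\epsilon^{-1}N_2\gamma_2+\epsilon^{-3}N_3\gamma_3$. The matrix of $\gamma\mapsto R\beta$ converges to ${\rm diag}(GN_1,FN_2,HN_3)$, which has full column rank. Hence the projections and the least squares estimators of $\gamma$ converge.

In the second case $N_3$ is empty and we take $N_2=Q$. Then $\hat\gamma_2\to U^\top Y$, and $C\beta=\epsilon\Lambda N_1\gamma_1+\Lambda Q\gamma_2$. □

*Proof of Lemma 1.* The event $\hat M=M$ depends only on $Z$ and is invariant under $Z\mapsto-Z$, while $\hat\beta_M$ changes sign. Since $Z_0$ is independent of $Z$, the claim follows from (2). □

*Proof of Lemma 2.* All the normal vectors $(u/d,1)$ have the same length, so $\hat u$ minimizes $|u^\top Y_2/d+Y_3|$. With probability tending to one, $\|Y_2\|<d|Y_3|$. The quantity minimized then equals $|Y_3|+{\rm sign}(Y_3)u^\top Y_2/d$, so $\hat u$ is the point of $\mathcal U$ nearest to $-{\rm sign}(Y_3)Y_2/\|Y_2\|$. Since $W_{\hat u}^\top\hat u=0$, it follows that $\|W_{\hat u}^\top Y_2\|\le\|Y_2\|/d$. □

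*Proof of Lemma 3.* Define $\psi(x)=2^{-p}\sum_{b\in\{-1,1\}^p}|b^\top x|$. By the Cauchy–Schwarz inequality, $\psi(x)\le\|x\|$, with equality exactly when $(b^\top x)^2$ does not depend on $b$. Expanding the square shows that this happens exactly when $x$ has at most one nonzero coordinate.

Suppose that $A_{\sigma'}=A_\sigma O$, and put $\tau_i=\sigma_i\sigma'_i$. The $k$th column $o_k$ of $O$ satisfies $b_i^\top o_k=\tau_ib_{ik}$, which has modulus one for every $i$. Thus $o_k=\pm e_{k'}$ for some $k'$, and $\tau_i=\pm b_{ik}b_{ik'}$ with a sign not depending on $i$. If $\tau$ were not constant, $\{k,k'\}$ would be the same two-element set for every $k$. This is impossible for $p\ge3$. As $\tau_1=1$, we get $\sigma'=\sigma$. Sign changes of the coordinates of $\mathbb R^d$ permute the ranges transitively, so $\hat\sigma$ is uniform.

The law of large numbers, applied to each of the $2^p$ values of $b_i$, gives
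$$
\max_\sigma|x^\top A_\sigma^\top Y_1|=d^{-1/2}\sum_{i=1}^d|b_i^\top x|\,|Y_{1i}|=(2d/\pi)^{1/2}\{\psi(x)+o_P(1)\}, \tag{3}
$$
uniformly in $\|x\|\le1$. The maximum of the left side over such $x$ is $\|A_{\hat\sigma}^\top Y_1\|$, and it is attained in the direction of $A_{\hat\sigma}^\top Y_1$. The function $\psi$ has maximum one, attained only at the points $\pm e_k$. The stated convergence follows, with $\hat e$ the almost surely unique point $\pm e_k$ nearest to $A_{\hat\sigma}^\top Y_1$.

Finally, fix $\sigma$ and a $p\times p$ signed permutation matrix $h$. Let $A$ be the matrix with all $\sigma_i=1$. There is a permutation matrix $\Pi$ with $\Pi A=Ah$. The orthogonal matrix $O={\rm diag}(\sigma)\,\Pi\,{\rm diag}(\sigma)$ permutes the family of ranges and satisfies $OA_\sigma=A_\sigma h$. Replacing $Y_1$ by $O^\top Y_1$ therefore preserves the event $\hat\sigma=\sigma$ and replaces $\hat e$ by $h^\top\hat e$. Hence $\hat e$ is uniform given $\hat\sigma$. □

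*Proof of Proposition 1.*

*Step 1: the restricted list.* Symmetrized empirical distributions approximate each $\nu_l$ weakly. After convolution with $\phi_s$, the densities converge pointwise and hence in $L^1$. We can therefore fix $p\ge3$ and $a\times p$ matrices $B_l$ such that
$$
h_l(t)=\frac1{2p}\sum_{k=1}^p\{\phi_s(t-B_le_k)+\phi_s(t+B_le_k)\}
$$
is within $\eta/2$ of $\nu_l*\phi_s$ in $L^1$. Let $d\to\infty$ through multiples of $2^p$. Give each $\sigma$ a label $c(\sigma)$, so that the proportion with label $l$ tends to $\omega_l$.

Let $j=(\sigma,u)$ range over its $N$ possible values, and put $m=p+a+1$. Let $U_j$ be the $(d+a+2)\times m$ block diagonal matrix with first block $A_\sigma$. Its second block is an orthonormal basis of $V_u$ whose first $a$ vectors are the columns of $W_u$ with a zero appended. For a standard normal $Y=(Y_1,Y_2,Y_3)$, the almost surely unique maximizer of $\|U_j^\top Y\|$ is $\hat\jmath=(\hat\sigma,\hat u)$. Define the $a\times m$ matrices
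$$
\Lambda_j=\big(s^{-1}(2d/\pi)^{-1/2}B_{c(\sigma)},\ \ (s^{-2}-1)^{1/2}I_a,\ \ 0\big).
$$
Lemmas 2 and 3 give $\|U_{\hat\jmath}^\top Y\|^2=2d/\pi+o_P(d)$ and
$$
s\Lambda_{\hat\jmath}U_{\hat\jmath}^\top Y=B_{c(\hat\sigma)}\hat e+o_P(1),\qquad \max_j\|I_a+\Lambda_j\Lambda_j^\top-s^{-2}I_a\|\to0. \tag{4}
$$

Let $\mathcal B\subset\mathbb R^m$ be the closed ball of radius $1/2$ about $e_1+\cdots+e_p$. The unit vectors orthogonal to some point of $\mathcal B$ form a compact set that contains none of $\pm e_1,\ldots,\pm e_p$. On this set, $\psi$ applied to the first $p$ coordinates is at most some $\psi_0<1$, which does not depend on $d$. By (3), and because $\|(Y_2,Y_3)\|=O_P(1)$,
$$
\max_j\sup_{q\in\mathcal B}\|P[U_jq^\perp]Y\|^2\le\psi_0^2\,2d/\pi+o_P(d). \tag{5}
$$

*Step 2: the design.* Put $g=\lceil d/\{2(\lambda-1)\}\rceil$ and $K=N(g+m)$. Divide the covariates into $N$ groups $S_j$ of size $g+m$.

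Choose a $(g+m)\times m$ matrix $Q$ whose rows lie in $\mathcal B$, any $m$ of them being linearly independent. Let $\Gamma$ be a $g\times(g+m)$ matrix whose kernel is the range of $Q$. A nonzero vector in this range has at most $m-1$ zero coordinates. Consequently, any $g$ columns of $\Gamma$ are linearly independent.

Let $G_0$ be block diagonal with one copy of $\Gamma$ for each group. Let $Q_j$ be the $K\times m$ matrix equal to $Q$ on the rows in $S_j$ and zero elsewhere. Choose $F$ and $\Lambda$ with $FQ_j=U_j$ and $\Lambda Q_j=\Lambda_j$ for all $j$. This is possible because the columns of all the $Q_j$ together are linearly independent.

Define $R$ and $C=\epsilon\Lambda$ as in Lemma 5, with $G=D_\delta G_0$ and $H=D'_\delta$. Here $D_\delta$ and $D'_\delta$ come from Lemma 4, applied to the spaces $G_0\mathbb R^M$ and $\mathcal K'_M$ respectively. The spaces $\mathcal K_M$ and $\mathcal K'_M$ do not depend on $\delta$, because $\ker G=\ker G_0$. Since $H$ is invertible, $J$ is positive definite.

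Let $\Psi_\delta(M)$ be the limit of the criterion in (1) as $\epsilon\downarrow0$, and let $\Psi(M)$ be the limit of $\Psi_\delta(M)$ as $\delta\downarrow0$. Put
$$
\rho(M)=\dim G_0\mathbb R^M=\sum_j\min(|M\cap S_j|,g).
$$
We have $|M|=\rho(M)+\dim F\mathcal K_M+\dim\mathcal K'_M$. Lemmas 4 and 5 therefore give
$$
\Psi(M)=\Xi\{\rho(M)\}+\|P[F\mathcal K_M]Y\|^2-\lambda\dim F\mathcal K_M+\Xi'(\dim\mathcal K'_M), \tag{6}
$$
where $\Xi(k)=\sum_{i\le k}(\xi_i^2-\lambda)$ and $\Xi'(k)=\sum_{i\le k}(\zeta_i^2-\lambda)$.

*Step 3: maximizers of $\Psi$.* Let $\mathcal S_j$ consist of the models that contain $S_j$ and fewer than $g$ other covariates. These classes are disjoint. We claim that, with probability tending to one, every maximizer of $\Psi$ belongs to $\mathcal S_{\hat\jmath}$.

Extend $\Xi$ and $\Xi'$ to infinite random walks. Their drift $1-\lambda$ is negative, so their suprema are $O_P(1)$. Moreover,
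$$
\Xi(g)=-d/2+o_P(d),\qquad \sup_{k\ge2g}\Xi(k)=\Xi(2g)+O_P(1)=-d+o_P(d).
$$
Thus $\Psi(S_{\hat\jmath})=(2/\pi-1/2)d+o_P(d)$, and $2/\pi>1/2$.

Call group $j$ open in $M$ if $|M\cap S_j|>g$. Only open groups contribute to $\mathcal K_M$. If no group is open, then $\Psi(M)\le\sup\Xi=O_P(1)$. If $\rho(M)\ge2g$, then
$$
\Psi(M)\le\sup_{k\ge2g}\Xi(k)+\|Y\|^2+\sup\Xi'=o_P(d).
$$
Both bounds are uniform in $M$. With probability tending to one, no such model is a maximizer.

Every remaining model $M$ has exactly one open group $j$ and $\rho(M)-g<g$ covariates outside it. Then $\mathcal K_M$ lies in the range of $Q_j$, on which $F$ is injective, so $\mathcal K'_M=\{0\}$. Choose $M'\in\mathcal S_{\hat\jmath}$ with $\rho(M')=\rho(M)$. There are two cases.

- If $M$ omits a member of $S_j$, then $F\mathcal K_M\subseteq U_jq^\perp$ for the corresponding row $q$ of $Q$. By (5) and (6), $\Psi(M')-\Psi(M)\ge(1-\psi_0^2)2d/\pi-o_P(d)$, uniformly in such $M$.
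- If $M\supseteq S_j$, then $\Psi(M')-\Psi(M)=\|U_{\hat\jmath}^\top Y\|^2-\|U_j^\top Y\|^2$. This is positive unless $j=\hat\jmath$.

The claim follows.

*Step 4: the selected model.* For $M\in\mathcal S_j$,
$$
\Psi_\delta(M)=\|P[G\mathbb R^M]\xi\|^2-\lambda|M|+\|U_j^\top Y\|^2 .
$$
Two different sets of fewer than $g$ columns of $\Gamma$ have different spans. The spaces $G\mathbb R^M$ with $M\in\mathcal S_j$ are therefore distinct. Hence $\Psi_\delta$ has an almost surely unique maximizer $M_j(\xi)$ over $\mathcal S_j$, which depends on the noise only through $\xi$.

Put $M^*=M_{\hat\jmath}(\xi)$. It is a function of $(\hat\sigma,\hat u,\xi)$, so by Lemma 3 it is independent of $\hat e$.

For fixed $d$ there are finitely many models. On the event of Step 3, all maximizers of $\Psi_\delta$ lie in $\mathcal S_{\hat\jmath}$ once $\delta$ is small enough. We can thus choose $\delta=\delta_d$ so that $M^*$ is the unique maximizer of $\Psi_\delta$ with probability tending to one. By Lemma 5, we can then choose $\epsilon=\epsilon_d$ so that
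$$
P(\hat M\ne M^*)\to0,\quad C_{M^*}\hat\beta_{M^*}=\Lambda_{\hat\jmath}U_{\hat\jmath}^\top Y+o_P(1),\quad \Omega_{M^*}=I_a+\Lambda_{\hat\jmath}\Lambda_{\hat\jmath}^\top+o_P(1). \tag{7}
$$
Set $c(M)=c(\sigma)$ for $M\in\mathcal S_{(\sigma,u)}$, and $c(M)=1$ for all other models. Since $\hat\sigma$ is uniform, (4) and (7) give (i) and (ii) for large $d$.

*Step 5: the conditional densities.* Let $r$ be the density of $T$ given $Z$. It is normal, with mean $\Omega_{\hat M}^{-1/2}C_{\hat M}\hat\beta_{\hat M}$ and covariance matrix $\Omega_{\hat M}^{-1}$. Put $r^*=\phi_s(\,\cdot-B_{c(M^*)}\hat e)$. By (4) and (7), $E\|r-r^*\|_1\to0$.

For every $M$,
$$
P(\hat M=M)f_M=E\{I(\hat M=M)\,r\},\qquad P(M^*=M)h_{c(M)}=E\{I(M^*=M)\,r^*\}.
$$
The second identity uses the independence of $\hat e$ and $M^*$. Summed over $M$, the $L^1$ distances between the two right sides are at most $E\|r-r^*\|_1+2P(\hat M\ne M^*)$. Also, $\sum_M|P(\hat M=M)-P(M^*=M)|\le2P(\hat M\ne M^*)$. Hence
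$$
E\|f_{\hat M}-h_{c(\hat M)}\|_1\le E\|r-r^*\|_1+4P(\hat M\ne M^*)\to0 .
$$
By the choice of the $h_l$, this proves (iii). □

*Proof of Corollary 1.* The space $\mathcal F$ is separable, so finitely supported distributions on it are weakly dense. Consider one that puts mass $\omega_l$ on the density of $\nu_l$. As $s\downarrow0$, $\nu_l*\phi_s$ converges to that density in $L^1$. Parts (i) and (iii) of Proposition 1, with $s$ and $\eta$ tending to zero, give the required weak convergence. The case $L=1$ gives the second claim. The last claim follows from $\|Ef_{\hat M}-f\|_1\le E\|f_{\hat M}-f\|_1$. □

*Proof of Corollary 2.* (i) The first row of $J_M^{-1/2}$ has squared norm $\Omega_M$. In studentized units, the approximation therefore uses the distribution of $\sum_ic_i\tilde Z_i$ with $\sum_ic_i^2=1$. This has mean zero and variance at most $E(Z_0^2\mid Z_0^2>2)<4$. By Chebyshev's inequality, its critical value is at most $2\alpha^{-1/2}$, whatever the design and the selected model. Apply Proposition 1 with $s=1$, $L=1$ and $\nu_1$ uniform on $\{-b,b\}$, where $b$ is large.

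(ii) In Corollary 1, put mass $1-\alpha$ on the standard normal density conditioned on $|t|\le z$, and mass $\alpha$ on that density conditioned on $|t|>z$. Their mixture is standard normal, and they give the naive interval coverage one and zero respectively. □

*Proof of Proposition 2.* (i) Write $\phi$ for the standard normal density in any dimension. Let $x_1=(1,1)$ and $x_2=(1,0)$. A vector $y=(t,v)$ equals $\beta_1x_1+\beta_2x_2$ with $\beta_1=v$ and $\beta_2=t-v$. Let $D\subset\mathbb R$ be finite, nonempty and symmetric. For an integer $k>\max_{b\in D}b^2$, define subsets of $\mathbb R^k$ by
$$
\mathcal U_1=\{0,\pm1\}^{k-1}\times\big(\{0\}\cup\{\pm(1-bk^{-1/2}):b\in D\}\big),\qquad \mathcal U_2=\{0\}^{k-1}\times\{0,\pm1\}.
$$

Take one covariate for each pair $(i,u)$ with $i\in\{1,2\}$ and $u\in\mathcal U_i$, and call $i$ its type. Let $M$ consist of $(1,0)$ and $(2,0)$. In Lemma 5, give covariate $(i,u)$ the column $x_i$ in $G$ and the column $u$ in $F$. Let $H$ be diagonal, with zeros for the two members of $M$ and ones elsewhere.

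Write the noise as $Z=(y,\epsilon w,\zeta)$. Given $\hat M=M$, the density of $(y,w,\zeta)$ is proportional to $\phi(y)\phi(\epsilon w)\phi(\zeta)I_\epsilon$, where $I_\epsilon$ indicates the selection of $M$. We find the limit of $I_\epsilon$ for fixed $(y,w,\zeta)$ by considering three kinds of competitor $S$.

First, let $S=\{(1,u_1),(2,u_2)\}\ne M$. Its least squares coefficients are $(\beta_1,\beta_2)+O(\epsilon^2)$. Its residual sum of squares exceeds that of $M$ by
$$
\epsilon^2\big(\|w-\beta_1u_1-\beta_2u_2\|^2-\|w\|^2\big)+O(\epsilon^3).
$$
For almost every $y$, all these points $\beta_1u_1+\beta_2u_2$ are nonzero. In the limit, these comparisons require $w\in\mathcal V(y)$, the Voronoi cell of the origin in the set $\beta_1\mathcal U_1+\beta_2\mathcal U_2$.

Second, let $S$ contain both types, with $|S|>2$. By Lemma 5, the limiting requirement is $\|P[H\mathcal K'_S]\zeta\|^2<\lambda(|S|-2)$. Together these requirements define an open convex neighbourhood $\mathcal E$ of $\zeta=0$.

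Third, let $S$ contain at most one type. Competitors with $|S|\le1$ require $y$ to lie in
$$
\mathcal A=\{y:\ v^2>\lambda,\ (t-v)^2>2\lambda,\ \|y\|^2>2\lambda\}.
$$
If $|S|\ge2$, adding a covariate of the other type leaves $\mathcal K'_S$ unchanged. On $\mathcal E$ we thus have $\|P[H\mathcal K'_S]\zeta\|^2<\lambda(|S|-1)$. In the limit such an $S$ is worse than a single covariate of its type, and it imposes no further condition.

Hence $I_\epsilon\to I\{y\in\mathcal A,\ w\in\mathcal V(y),\ \zeta\in\mathcal E\}$ almost everywhere. To dominate it, compare $M$ with $\{(1,\pm u),(2,0)\}$, evaluated at the coefficients $(\beta_1,\beta_2)$. For $\epsilon\le1$ and $v\neq0$, selection of $M$ implies
$$
2|u^\top w|\le(\|u\|^2+1)|v|+2\|\zeta\|\qquad(u\in\mathcal U_1).
$$
Since $\mathcal U_1$ spans $\mathbb R^k$, this bounds $\|w\|$ by a constant multiple of $|v|+\|\zeta\|$. By dominated convergence, the conditional density of $y$ tends in $L^1$ to one proportional to $\phi(y)I(y\in\mathcal A)\,{\rm vol}\,\mathcal V(y)$.

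The set $\beta_1\mathcal U_1+\beta_2\mathcal U_2$ is a product of symmetric finite sets. Thus $\mathcal V(y)$ is a box of volume $|v|^{k-1}\mu(t,v)$, where $\mu$ is the smallest positive element of the last factor. That factor contains the points $\pm(t-bvk^{-1/2})$ for $b\in D$. Its other nonzero elements diverge when $t$ is fixed, $k\to\infty$ and $v^2/k\to1$.

Under the density proportional to $|v|^{k-1}\phi(v)$ we have $v^2\sim\chi^2_k$. For each $t$, therefore, $I(y\in\mathcal A)\mu(t,v)\to{\rm dist}(t,D)$ in probability as $k\to\infty$. The bound $\mu\le|t|+\max_{b\in D}|b|\,|v|k^{-1/2}$, valid almost everywhere, gives uniform integrability. So the distribution of $t$ tends to the one with density proportional to $\phi(t)\,{\rm dist}(t,D)$.

These distributions are weakly dense among the symmetric ones. To approximate a symmetric distribution with masses $\omega_l$ at finitely many points $t_l$, start from the multiples of $\gamma^3$ in $[-1/\gamma,1/\gamma]$. Obtain $D$ by deleting those within $\gamma\{\omega_l/\phi(t_l)\}^{1/2}$ of $t_l$, for each $l$. As $\gamma\downarrow0$, the integral of $\phi(t)\,{\rm dist}(t,D)$ over the $l$th gap is $\gamma^2\omega_l\{1+o(1)\}$. Its integral over the rest of the line is $O(\gamma^3)$.

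Finally, let $C$ be $(s^{-2}-1)^{1/2}$ times the first row of $R$. By (2), $T=sZ_0+(1-s^2)^{1/2}t$ when $\hat M=M$. Choose $s$ so small that this variable has density within $\eta/2$ of $f$ when $t$ has density $f$. Weak convergence of the distribution of $t$ implies $L^1$ convergence of the density of $T$. Choosing $D$, then $k$, and then $\epsilon$ completes the proof of (i).

(ii) If $M$ is empty, then $T=Z_0$. If $|M|=1$, then (2) gives $T=sZ_0+(1-s^2)^{1/2}t$, where $s=\Omega_M^{-1/2}$ and $t$ is the component of $Z$ along a unit vector spanning the range of $R_M$. Comparison with the empty model gives $t^2>\lambda$. Given $\hat M=M$, the event that $|Z_0|>x$ and $Z_0t>0$ has probability $P(|Z_0|>x)/2$. On this event, $|T|>\{s+(1-s^2)^{1/2}\}x\ge x$. □
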